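# THE PRICE OF SPACE DILATION IN KIWIEL'S METHOD OF CENTRES, AND A SHARP STORAGE THRESHOLD FOR SPAN METHODS WITH LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

We study the algorithm of Kiwiel (1981) for minimizing a locally Lipschitz function $f$ on $\{x\in\mathbb R^N:h(x)\le0\}$. It keeps at most $M_g$ subgradients and one aggregate subgradient. Its variable metric consists of at most $M_{up}$ space dilations (Shor 1979), with coefficient $\beta\in(0,1)$, along differences of successive aggregates. Kiwiel proves that its accumulation points are $\varepsilon_0$-stationary, and his estimates lose a factor $\beta^{2M_{up}}$. We ask whether the cap $M_{up}$ or this factor can be removed, and whether another use of the same storage would be faster. The constraint is inactive throughout.

The first two answers use nonconvex semismooth functions and suitably chosen line search outputs that pass all of Kiwiel's tests.

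1. Without the cap, the algorithm can stay forever at a nonstationary point in $\mathbb R^2$. This happens for every $\beta$ and every bundle size, even if no subgradient is deleted.
2. With the cap, it can take order $\beta^{-(2-\eta)M_{up}}$ consecutive null steps, for any fixed $\eta>0$, on functions whose conditioning does not depend on $M_{up}$. Here $N\ge5$, the oldest subgradient is deleted, and $M_g/N$ is bounded. The exponent 2 is sharp for runs of this kind.

The third answer concerns all deterministic methods that store $m$ vectors, form linear combinations of them, and obtain new subgradients only from line searches. Let $f$ be $L$-Lipschitz with $f(x^0)-\inf f\le\Delta$, and let $\epsilon\le\min\{L/6,\Delta/(18\delta)\}$.

3. For $1\le m\le N-2$, the optimal worst-case number of iterations needed to reach a $(\delta,\epsilon)$-stationary point has order $\Delta L^2/(\delta\epsilon^3)$. The lower bound holds on $C^\infty$ functions with a uniquely defined line search. For $m=N-1$, order $\Delta N^2\ln(L/\epsilon)/(\delta\epsilon)$ suffices.

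Thus $N-2$ vectors are worth no more than a single aggregate, up to a constant factor, while one further vector changes the complexity.

Sec. 2 collects the tools. Sec. 3 describes the algorithms, and sec. 4 discusses their storage and earlier work. The first two results are proved in sec. 5 and the third in sec. 6.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

We write $B(x,r)$ for an open ball, $P_V$ for the orthogonal projection on a subspace $V$, and $|g|_H^2=\langle Hg,g\rangle$ for positive definite $H$. Clarke's generalized gradient is $\partial f$, and $\partial_\delta f(x)$ is the convex hull of the sets $\partial f(y)$ with $|y-x|\le\delta$. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$. Kiwiel's $\varepsilon_0$-stationarity is the case $\delta=0$, $\epsilon=\varepsilon_0$.

Semismoothness is meant in the sense of (Mifflin 1977). It holds for piecewise smooth functions, is preserved by finite maxima, and implies the weak upper semismoothness assumed by Kiwiel.

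Let $G$ be finite with $0\notin\operatorname{conv}G$, and let $Nr_HG$ be the point of $\operatorname{conv}G$ of least $H$-norm. A point $p\in\operatorname{conv}G$ equals $Nr_HG$ if and only if

$$w=Hp/|p|_H^2\quad\text{satisfies}\quad\langle g,w\rangle\ge1\ \text{ for all }g\in G.\tag{2.1}$$

This $w$ has the least $H^{-1}$-norm among all solutions of these inequalities, namely $1/|p|_H$.

Suppose that $|p|_H,|g|_H\le L$ and $\langle Hg,p\rangle\le\mu|p|_H^2$ with $0\le\mu<1$. Giving $g$ the weight $(1-\mu)|p|_H^2/(4L^2)$ yields the classical estimate (cf. Wolfe 1975) for $p^+=Nr_H\{p,g\}$:

$$|p^+|_H^{-2}\ge|p|_H^{-2}+(1-\mu)^2/(4L^2).\tag{2.2}$$

We use smooth cutoffs $\chi$ with values in $[0,1]$ and with $\sup|s\chi'(s)|$ as small as we please. They are obtained by letting $\chi$ vary slowly with $\ln s$.

**LEMMA 2.1.** *Let $F\in C^\infty(\mathbb R^N)$, and let $\nabla F(y)$ and $g$ lie in an open convex set $K$. For all small $r>0$ there is $\tilde F\in C^\infty$ with $\nabla\tilde F(y)=g$ and $\nabla\tilde F\in K$ on $B(y,r)$. It equals $F$ outside $B(y,r)$ and wherever $\langle g-\nabla F(y),x-y\rangle=0$.*

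*Proof.* Take $\chi=1$ near $0$, $\chi=0$ on $[1/2,\infty)$ and $|s\chi'(s)|\le\zeta$. Put

$$\tilde F(x)=F(x)+\chi(|x-y|/r)\,\langle g-\nabla F(y),x-y\rangle.$$

The distance from $\nabla\tilde F(x)$ to the segment $[\nabla F(y),g]\subset K$ is at most $|\nabla F(x)-\nabla F(y)|+\zeta|g-\nabla F(y)|$. Choose $\zeta$ and $r$ small. ∎

For a unit vector $u$ and $\kappa\in(0,1)$, put

$$D(u)=\{g:|g|\le1,\ \langle g,u\rangle=\kappa\},\qquad\pi_u(V)=|P_Vu|^2.$$

**LEMMA 2.2.** *Let $\dim V\le N-2$, $\pi_u(V)\le1-\kappa^2$, $g\in D(u)$ and $0\le\lambda<1$. Then some $g^+\in D(u)$ satisfies*

$$P_Vg^+=\lambda P_Vg,\qquad\pi_u(V+\mathbb Rg^+)\le\pi_u(V+\mathbb Rg)+\kappa^2.$$

*Proof.* Let $\bar u=u-P_Vu$. The vector $n=\kappa\bar u/|\bar u|^2$ lies in $D(u)\cap V^\perp$, so $\lambda g+(1-\lambda)n$ lies in $D(u)$ and has the required projection. Since $\dim V\le N-2$, we can add to it a vector orthogonal to $V$ and $u$ so that the sum $g^+$ has norm 1.

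Let $q,q^+$ be the components of $g,g^+$ in $V^\perp$. Put $\gamma=\langle q,u\rangle/|q|$, with $\gamma=0$ if $q=0$. Then

$$|q^+|^2\ge1-\lambda^2+\lambda^2|q|^2\ge(1-\lambda)^2+\lambda^2|q|^2,\qquad\langle q^+,u\rangle=(1-\lambda)\kappa+\lambda|q|\gamma.$$

The Cauchy–Schwarz inequality gives $\langle q^+,u\rangle^2/|q^+|^2\le\kappa^2+\gamma^2$. Add $\pi_u(V)$ to both sides. ∎

An *elliptic cone* is a set

$$Q=\Big\{x:\langle a,x\rangle\ge\Big(\sum_{i=2}^N\langle a_i,x\rangle^2/s_i^2\Big)^{1/2}\Big\},$$

where $a,a_2,\dots,a_N$ are orthonormal and $s_i>0$. We call $a$ its axis. Diagonalizing a quadratic form shows that every $(N-1)$-dimensional ellipsoid in a hyperplane missing the origin generates such a cone. Let $\operatorname{size}Q$ be the volume of the section $Q\cap\{\langle a,x\rangle=1\}$.

**LEMMA 2.3.** *If $|b|=1$ and $\langle b,\cdot\rangle>0$ on $Q\setminus\{0\}$, then the section $Q\cap\{\langle b,x\rangle=1\}$ has volume at least $\operatorname{size}Q$. Consequently size is monotone under inclusion.*

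*Proof.* That volume equals $\frac1{(N-1)!}\int_Q\exp(-\langle b,x\rangle)\,dx$. By symmetry it is unchanged when $b$ is replaced by $2\langle a,b\rangle a-b$. The mean of the two integrands is at least $\exp(-\langle a,b\rangle\langle a,x\rangle)\ge\exp(-\langle a,x\rangle)$. For monotonicity, let $b$ be the axis of the larger cone. ∎

## 3. THE ALGORITHMS

We take $h$ to be a sufficiently negative constant, so that Kiwiel's distance function is $f-f(x^k)$. Fix $0<m_L<m_R<1$. Every method starts from $x^0=0$ and some $g^0\in\partial f(0)$.

**Line search.** The input is a direction $d^k$, a number $v^k<0$ and a tolerance $\tau^k>0$. The output consists of points $x^{k+1}=x^k+t_Ld^k$ and $y^k=x^k+t_Rd^k$, with $0\le t_L\le t_R$, and of $g^{k+1}\in\partial f(y^k)$, such that

$$|y^k-x^{k+1}|\le\tau^k,\qquad f(x^{k+1})\le f(x^k)+m_Lt_Lv^k,\qquad\langle g^{k+1},d^k\rangle-\alpha^k\ge m_Rv^k.\tag{3.1}$$

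Here $\alpha^k=|f(x^{k+1})-f(y^k)-\langle g^{k+1},x^{k+1}-y^k\rangle|$ is the linearization error. The step is *null* if $t_L=0$.

For smooth $f$, one realization of (3.1) is the Curry–Altman rule (Ortega and Rheinboldt 1970), which meets every tolerance:

$$t_L=t_R=\min\{t\ge0:\langle\nabla f(x^k+td^k),d^k\rangle\ge m_Rv^k\}.\tag{3.2}$$

In (3.2) we also allow $v^k=0$, which gives Curry's exact search.

**Kiwiel's algorithm.** We need its details only along a run of null steps with zero linearization errors. Its full and simplified variants then coincide. Initially $p^0=g^0$, $H_0=I$ and $G^0=\emptyset$.

*Step 1 (line search).* Use $d^k=-H_kp^k$ and $v^k=-|p^k|_{H_k}^2$, halving the tolerance after each null step. With $w^k=H_kp^k/|p^k|_{H_k}^2$, the last test in (3.1) reads

$$\langle g^{k+1},w^k\rangle\le m_R.\tag{3.3}$$

*Step 2 (bundle).* Form $G^{k+1}$ by adding $g^{k+1}$ to $G^k$ and, if the size exceeds $M_g$, deleting one earlier element.

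*Step 3 (aggregation).* Set $p^{k+1}=Nr_{H_k}(G^{k+1}\cup\{p^k\})$.

*Step 4 (resetting).* A reset occurs if $|p^{k+1}|\le\varepsilon_0$, or if the sum of the $|y^i|$ since the last reset is at least $\nu_k=m_a|p^{k+1}|_{H_k}^2$. Here $\varepsilon_0,m_a>0$ are parameters. At a reset, $p^{k+1}$ is recomputed without $p^k$. The metric can be reinitialized only at a reset, and only once the cap has been reached. The further actions taken when $|p^{k+1}|\le\varepsilon_0$ will not arise.

*Step 5 (dilation).* If fewer than $M_{up}$ dilations have been made, set

$$H_{k+1}=H_k-(1-\beta^2)\frac{H_k\xi\xi^TH_k}{|\xi|_{H_k}^2},\qquad\xi=p^{k+1}-p^k.\tag{3.4}$$

Otherwise set $H_{k+1}=H_k$.

**Methods with $m$ vectors.** An *$m$-vector method* is a deterministic rule that, from all points, values and subgradients returned so far, selects $v^k$, $\tau^k$, a subspace $V_k$ and a direction $d^k$ with

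$$V_k\subset V_{k-1}+\mathbb Rg^k,\qquad\dim V_k\le m,\qquad d^k\in V_k,\qquad V_{-1}=\{0\}.\tag{3.5}$$

Computation and scalar storage are unrestricted.

Two such methods will give our upper bounds. Both use $d^k=-a$ for a unit vector $a$, with $v^k=-\epsilon/2$ and $\tau^k=\delta/2$. Both work in rounds. A round begins at a point $z=x^k$ with $V_k=\mathbb Rg^k$, and the next round begins as soon as an iterate is farther than $\delta/2$ from $z$.

*Method A (aggregation).* Begin with $p=g^k$ and use $a=p/|p|$. After receiving $g$, replace $p$ by the shortest vector in $[p,g]$. Stop if $|p|\le\epsilon$.

*Method E (elliptic cones).* Begin with $Q=\{x:\langle g^k,x\rangle\ge\epsilon|x|/2\}$, and let $a$ be the axis of $Q$. After receiving $g$, replace $Q$ by the cone generated by the least-volume ellipsoid containing

$$\{x\in Q:\langle a,x\rangle=1,\ \langle g,x-a\rangle\ge0\}.$$

Stop if the first subgradient of the round has norm at most $\epsilon$, or if $g\in\mathbb Ra$.

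## 4. REMARKS ON THE ALGORITHMS

Each dilation adds at most one dimension to the range of $H_k-I$. Hence Kiwiel's algorithm with the search (3.2) is an $m$-vector method with $m=M_g+M_{up}+1$. Conjugate subgradient methods and limited memory BFGS with a scalar initial matrix also satisfy (3.5). Method A has $m=1$.

Method E has $m=N-1$. To see this, we maintain the property that every orthogonal map fixing $V_k$ pointwise preserves $Q$. Such maps then fix the axis, so the axis lies in $V_k$. If $\dim(V_k+\mathbb Rg)\le N-1$, take $V_{k+1}=V_k+\mathbb Rg$. The property persists because the least-volume ellipsoid is unique. Otherwise $V_k+\mathbb Rg=\mathbb R^N$, and we take $V_{k+1}=a_N^\perp$ for the new cone. The cone itself is described by $N-1$ vectors and $N-1$ numbers.

The closest earlier result to sec. 5 known to us is that of Guo and Lewis (2018). They observed numerically that Shor's update with $\beta=1/2$, used without a bundle or an aggregate, can cycle on an ellipse.

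The upper bound of order $\delta^{-1}\epsilon^{-3}$ is due to Zhang et al. (2020), and Method A is a restarted form of the method in (Wolfe 1975). Davis et al. (2021) replaced aggregation by cutting planes, with unrestricted storage. An ellipsoid method on cones appears in (Besbes et al. 2021). Our addition on this side is only the count of $N-1$ vectors.

Kornowski (2026) proves the lower bound $\Delta L^2/(\delta\epsilon^3)$ for zero-respecting algorithms, which may be randomized and may query freely within that class. His dimension has the same order as the bound, and he assumes $\epsilon=O(\delta L^2/\Delta)$. Our class of methods is narrower, but dimension $m+2$ suffices and that assumption is not needed. For memory measured in bits, Blanchard (2024) and Menart et al. (2026) find transitions near quadratic memory, in feasibility and convex problems respectively. Sec. 6 locates the transition exactly in the model (3.5).

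Answering with orthogonal subgradients goes back to Nemirovski and Yudin (1983). Kuruzov et al. (2026) reuse finitely many orthogonal directions against particular memory rules on smooth convex problems. Local alteration of gradients is used in (Jordan et al. 2023).

## 5. NONCONVERGENCE AND SLOW CONVERGENCE

**THEOREM 5.1.** *Let $\beta,m_R,\eta\in(0,1)$. There is $C=C(\beta,m_R,\eta)$ with the following property, for all values of the other parameters and all $\epsilon\ge\varepsilon_0$. In each case below there exist a $C\epsilon$-Lipschitz semismooth $f$ with bounded level sets, for which $0$ is not $(1,\epsilon)$-stationary, a vector $g^0\in\partial f(0)$, and line search outputs satisfying (3.1), on which Kiwiel's algorithm behaves as stated.*

*(i) Let $M_{up}=\infty$, $N=2$ and $1\le M_g\le\infty$, with any deletion rule. Then every step is null and the algorithm never stops.*

*(ii) Let $M_{up}$ and $M_g$ be finite, let $N\ge5$, and let the oldest subgradient be deleted. Then the run begins with at least $c\,\beta^{-(2-\eta)M_{up}}$ null steps without a reset. The constant $c>0$ depends only on $\beta,m_R,\eta$ and $\ell=\lceil M_g/(N-4)\rceil$.*

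*Proof.* In parts (A)–(D) we construct the subgradients, ignoring Step 4. Part (E) supplies the function and deals with resets.

(A) We first work in the plane with no cap. Fix $j$ so large that

$$\Gamma:=\beta^{1-j}\ge8/m_R,\qquad4\beta^j\le\beta^{(1-\eta/2)(j+1)}.$$

Let $t>0$ be small. Put $t_j=t$, $t_{i-1}=t_i^3$ for $2\le i\le j$, and $t_0=0$. The constants in $O(\cdot)$ depend only on $\beta$ and $j$.

The run consists of cycles of $j+1$ steps, and one vector $u$ is fixed for the whole run. Let $b$ be the aggregate at the start of a cycle. Relations (2.1), (3.3) and (3.4) are invariant under scaling of $H$ and under linear changes of coordinates in which $w$ and $u$ transform dually to the subgradients. We may therefore assume that $H=I$ and $b=w=(1,0)$. Our induction hypothesis is that in such coordinates

$$u=(1,\Lambda),\qquad z:=\Gamma^2t\Lambda\in[\Gamma/2,2\Gamma],\tag{5.1}$$

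and that every earlier subgradient $g\ne b$ has $g_1\ge2$ and $\langle g,u\rangle\ge1$. We call these subgradients *old*. For the first cycle take $g^0=(1,0)$ and $u=(1,1/(\Gamma t))$.

Since $1/\Lambda=O(t)$, every old $g$ satisfies

$$\langle g,n\rangle\ge g_1(n_1-n_2/\Lambda)>1\quad\text{whenever }n=(1,t_i)+O(t_i^2).\tag{5.2}$$

At step $i=1,\dots,j$ of the cycle we return $(0,1/t_i)$. We claim that after this step

$$p=(1,\beta^{2-2i}t_i)+O(t_i^2),\qquad H=\operatorname{diag}(1,\beta^{2i})+O(t_i),\qquad w=(1,t_i)+O(t_i^2).\tag{5.3}$$

Write $s=t_i$, $\gamma=\beta^{2-2i}$ and $g=(0,1/s)$. By induction, before the step $p$ and $w$ equal $(1,0)+O(s^3)$, and $H=\operatorname{diag}(1,1/\gamma)+O(s^3)$. Thus $\langle g,w\rangle=O(s^2)$, which gives (3.3).

Among $p$ and, if it is stored, $b$, let $q$ maximize $n_1=(1-sq_2)/q_1$. Put $n=(n_1,s)=(1,s)+O(s^3)$. Then $\langle q,n\rangle=\langle g,n\rangle=1$. The aggregate and all stored vectors lie in the half-plane $\langle\cdot,n\rangle\ge1$. This follows from the choice of $q$, from $t_l<s$ for $l<i$, and from (5.2). The point of least $H$-norm in that half-plane is

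$$H^{-1}n/\langle n,H^{-1}n\rangle=(1,\gamma s)+O(s^2).$$

It lies on the line through $q$ and $g$, and its second coordinate is between theirs. Hence it is the new aggregate $p^+$.

Now $\xi=(0,\gamma s)+O(s^2)$, and (3.4) gives the claim for $H^+$. Moreover $Hp^+=(1+O(s^2))n$ and $\langle\xi,n\rangle=\langle q-p,n\rangle=O(s^3)$. By (3.4), $H^+p^+=n+O(s^2)$, so $|p^+|_{H^+}^2=1+O(s^2)$. This proves (5.3).

(B) By (5.2) and (5.3), after each of these steps every subgradient received so far has $\langle g,w\rangle\ge1/2$. After step $j$,

$$\omega:=\langle p,u\rangle=1+z+O(t)\ge\Gamma/2\ge4/m_R.$$

We close the cycle by returning $b'=p/\omega$, for which $\langle b',w\rangle=1/\omega\le m_R/4$. The vector $w'=\omega w$ has product 1 with $b'$, and product at least 2 with $p$ and with all earlier subgradients. By (2.1) the new aggregate is $b'$, *whether or not $p$ is used*.

Here $\xi$ is parallel to $p$, so $H^+p=\beta^2Hp$. Thus the dilation leaves $w'$ unchanged, and

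$$|b'|_{H^+}=(1+O(t))\,\beta/\omega\le4\beta^j.\tag{5.4}$$

Clearly $\langle b',u\rangle=1$. In arbitrary coordinates, the number $\Lambda$ in (5.1) equals $|b|_H^2\,|\det(w,u)|/\sqrt{\det H}$. We have $\det H^+=\beta^{2j+2}$ and $\det(w',u)=\omega\Lambda(1+O(t))$. The next value of $z$ is therefore

$$z'=\frac{\Gamma z}{1+z}\,(1+O(t))\in[\Gamma/2,2\Gamma].$$

This restores the induction hypothesis. We fix one sufficiently small $t$ for all cycles.

(C) We have obtained an infinite run with

$$|\langle g^{k+1},w^k\rangle|\le m_R/4,\qquad\langle g^i,w^k\rangle\ge1/2\quad(i\le k).\tag{5.5}$$

The numbers $|p^k|_{H_k}$ decrease, so (5.4) and the choice of $j$ give

$$|p^k|_{H_k}^2\le\beta^{-2j-2}\beta^{(2-\eta)k}.\tag{5.6}$$

Each product $\langle g^k,u\rangle$ equals 1 or some $\Lambda/t_i$. These products are thus at least 1 and bounded.

We next bound the subgradients in the original coordinates. Let $\bar w$ be the value of $w$ at the start of a cycle. By (5.1) and (5.3), each $w$ within the cycle has the form $(1+O(t^2))(\bar w+\theta u)$ with $0\le\theta\le1$. The closing step multiplies the last of them by $\omega\ge4$. Summing a geometric series, we find

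$$w^k=S_k(w^0+\Theta_ku),\qquad\tfrac12\le S_k\to\infty,\qquad0\le\Theta_k\le2,\qquad\Theta_k\to\Theta.$$

By (5.5), $\langle g^k,w^0\rangle$ is bounded. Since $w^0$ and $u$ are independent, $\{g^k\}$ is bounded, by a constant independent of the bundle rules. Define $\bar g$ by $\langle\bar g,u\rangle=1$ and $\langle\bar g,w^0+\Theta u\rangle=0$. Then $\bar g\ne g^0$ and

$$\langle g^{k+1}-\bar g,\ d^k/|d^k|\rangle\to0.\tag{5.7}$$

(D) In case (ii), write $\mathbb R^N=\mathbb R^2\oplus E$ and follow the planar run for $U=M_{up}$ steps. From then on $H=H_U$ is fixed, and it is the identity on $E$. Put $A=H^{-1}$.

First return $b=m_Rp^U/2$. By (5.5) and (2.1), it satisfies (3.3) and becomes the aggregate. Let $\rho=|b|_H$, so that now $|w|_A=1/\rho$.

Continue in blocks of $\ell$ steps. For each block choose a unit vector $e\in E$ orthogonal to the current $w$ and to the vectors chosen for the preceding $N-4$ blocks. This is possible because $\dim E=N-2$. At step $i$ of the block return

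$$g=m_Rb/4+e/R_i,\qquad R_i=(8/m_R)^i.$$

Since the oldest element is deleted, every stored vector has a nonnegative product with $e$.

As long as $|w|_A\le2/\rho$, we have $|\langle m_Rb/4,w\rangle|\le m_R/2$. We claim that then $0\le\langle e,w\rangle\le m_RR_i/2$ before step $i$, which implies (3.3). The claim holds for $i=1$.

Given the claim for $i$, raise the $e$-coordinate of $w$ to $2R_i$. The resulting vector has product at least 1 with $g$, with every stored vector, and with $p=Aw/|w|_A^2$. By the minimum property following (2.1),

$$|w^+|_A^2\le|w|_A^2+4R_i^2.\tag{5.8}$$

The inequality $\langle p,w^+\rangle\ge1$ means $\langle Aw,w^+-w\rangle\ge0$. Hence $|w^+-w|_A\le2R_i$, and $\langle e,w^+\rangle\le4R_i=m_RR_{i+1}/2$. If $|w^+|_A\le2/\rho$, then $\langle g,w^+\rangle\ge1$ also gives $\langle e,w^+\rangle>0$. This proves the claim.

By (5.8), the construction lasts at least $\lfloor3/(4R_\ell^2\rho^2)\rfloor$ steps. Since $\rho\le|p^U|_H$, (5.6) gives the count in (ii). In this case we end the sequence there and put $\bar g=g^0$.

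(E) Normalize $u$, and multiply $\bar g$ and all $g^k$ by one factor so that they satisfy $\langle g,u\rangle\ge3\epsilon$ and $|g|\le(C-1)\epsilon$. Here $C$ depends only on $\beta,m_R,\eta$. In particular, $|p^k|>\varepsilon_0$ for all $k$.

Let $\varphi_k(x)=\langle g^{k+1}-\bar g,x\rangle$. In case (i), put $\theta_k=|\varphi_k(d^k)|/|d^k|+1/(k+1)$, which tends to 0 by (5.7). In that case, whenever $\theta_k\le\epsilon/2$, truncate $\varphi_k(x)$ to the interval $[-\theta_k|x|,\theta_k|x|]$. This does not alter $\varphi_k$ near any positive multiple of $d^k$.

Take a cutoff $\chi$ with compact support in $(0,\infty)$, equal to 1 near 1, and with $|s\chi'(s)|\le1/(4C)$. Let the radii $r_k\le\min\{1,\tau^k\}$ decrease so fast that the terms of

$$F(x)=\langle\bar g,x\rangle+\sum_k\chi(|x|/r_k)\,\varphi_k(x)$$

under the summation sign have disjoint supports. Almost everywhere, $\nabla F$ is within $\epsilon$ of some segment $[\bar g,g^{k+1}]$. So $F$ is $C\epsilon$-Lipschitz and $\langle\nabla F,u\rangle\ge2\epsilon$. Near $y^k=r_kd^k/|d^k|$ we have $F=\langle g^{k+1},\cdot\rangle$. A null step with this trial point therefore returns $g^{k+1}$ with zero linearization error.

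Away from 0, $F$ is piecewise smooth. As $x\to0$, the truncation and the homogeneity of $\varphi_k$ give

$$F(x)-\langle\bar g,x\rangle=o(|x|),\qquad\langle g-\bar g,x\rangle=o(|x|)\ \text{ for }g\in\partial F(x).$$

Hence $F$ is semismooth. Let $f$ be the maximum of $F$, of $C\epsilon(|x|-3)$ and, in case (i), of $\langle g^0,x\rangle$. The second function is inactive for $|x|<3/2$ and makes the level sets bounded. The third is inactive at each $y^k$, by (5.5). It ensures $g^0\in\partial f(0)$, because $\bar g\ne g^0$. All subgradients on the closed unit ball have product at least $2\epsilon$ with $u$, so 0 is not $(1,\epsilon)$-stationary.

It remains to control Step 4. The numbers $\nu_k$ decrease strictly. In case (ii), take the radii so small that no reset occurs.

In case (i), $\nu_k\to0$. Suppose that step $k_0$ is the first step or follows a reset. Choose a closing step $k_1>k_0$ so late that $r_{k_0}=\nu_{k_1}$ is a permissible radius. Choose $r_{k_0+1},\dots,r_{k_1}$ with sum below $\nu_{k_1-1}-\nu_{k_1}$. The next reset then occurs exactly at step $k_1$, where by (B) it changes neither the aggregate nor the metric. Repeating this choice completes the proof. ∎

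**Remark 5.2.** Consider null steps with zero linearization errors and no resets, whose subgradients satisfy $|g|\le L$ and $\langle g,u\rangle\ge\epsilon$ for a unit $u$. By (2.2) and $\beta^{2M_{up}}I\preceq H_{k+1}\preceq H_k\preceq I$, there are at most

$$4(1-m_R)^{-2}(L/\epsilon)^2\beta^{-2M_{up}}$$

of them. So the exponent in (ii) is sharp. For $M_g=N$ and $M_{up}\approx3N/2$, the proportions in Kiwiel's three experiments, (ii) is exponential in $N$. The bound without dilations is constant. His computer implementation adds forced resets, which neither his theorem nor ours covers.

**Remark 5.3.** For Kiwiel's simplified variant, which ignores linearization errors, any finite part of the run in (i) occurs on a convex function $\max_k\{\langle g^k,x\rangle-c_k\}$ with $c_0=0$. Choose $c_{k+1}>0$ so large that the new piece is inactive at $y^0,\dots,y^{k-1}$. By (5.5), it dominates the earlier pieces at a point $y^k$ far enough along $d^k$. Finally shrink all $c_k$ and $y^k$ by one factor, to meet the tolerances and avoid resets. We do not know whether an infinite run is possible on a convex function.

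## 6. THE STORAGE THRESHOLD

Let $\mathcal F$ be the class of $L$-Lipschitz functions on $\mathbb R^N$ with $f(0)-\inf f\le\Delta$.

**THEOREM 6.1.** *Let $N\ge2$, $\delta>0$ and $0<\epsilon\le\min\{L/6,\Delta/(18\delta)\}$.*

*(i) Let $m\le N-2$. For every $m$-vector method using the search (3.2), there is a $C^\infty$ function in $\mathcal F$ for which none of the first*

$$\Big\lfloor\frac{\Delta}{18\delta\epsilon}\Big\rfloor\Big\lfloor\frac{L^2}{32\epsilon^2}\Big\rfloor$$

*iterates is $(\delta,\epsilon)$-stationary.*

*(ii) Let $f\in\mathcal F$, and let the line searches return any outputs satisfying (3.1). Then Method A, with one vector, and Method E, with $N-1$ vectors, produce a $(\delta,\epsilon)$-stationary iterate within*

$$\frac{64\,\Delta L^2}{m_L\delta\epsilon^3}\qquad\text{and}\qquad\frac{8\,\Delta N^2}{m_L\delta\epsilon}\ln\frac{8L^2}{\epsilon^2}$$

*iterations, respectively.*

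*Proof.* (A) For (i), rescale so that $L=2$, and put $\kappa=2\epsilon\le2/3$. Denote the two factors in the bound by $J$ and $n$, so that $n=\lfloor1/(2\kappa^2)\rfloor$. Fix a unit vector $a$ and let $b=\sqrt2\,\kappa a$. We use only unit vectors $u$ with $\langle a,u\rangle=1/\sqrt2$. For these,

$$b\in D(u)\subset K(u):=\{g:|g|<2,\ \langle g,u\rangle>\epsilon\}.$$

Start from $f(x)=\psi(\langle b,x\rangle)$, where $\psi$ is smooth, $0\le\psi'\le1$, $\psi\ge-3\Delta/4$, and $\psi(s)=s$ for $s\ge-\Delta/2$. We generate $x^0,\dots,x^{Jn-1}$ while modifying $f$ finitely many times by Lemma 2.1. The radii are taken so small that $f\ge-\Delta$ is preserved.

The iterates are divided into stages. Stage $j$ has a vector $u_j$ and a centre $z_j$ with $\langle a,z_j\rangle=-3j\delta$. Its iterates and modifications lie in $B(z_j,\delta/2)$, and those modifications use $K=K(u_j)$. For $j<J$, the original function has gradient $b$ on $B(z_j,3\delta/2)$, and no other stage alters it there. Hence $\nabla f\in K(u_j)$ on this ball, and no iterate of the stage is $(\delta,\epsilon)$-stationary. It suffices to make each stage contain at least $n$ iterates.

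(B) We show how to *place a step*. Write $d=d^k$ and $\mu=m_Rv^k\le0$. Suppose that $y\ne x^k$ lies on the search ray and that $\langle\nabla f,d\rangle<\mu$ on $[x^k,y]$. Let $\nabla f(y),g^+\in K(u)$, with $\langle g^+,d\rangle=\mu$.

By (3.2), $f\ge f(x^k)$ on the path traversed so far, whereas $f(y)<f(x^k)$. A small ball about $y$ therefore misses that path, and changes within it do not affect earlier iterations. Apply Lemma 2.1 in this ball with $g^+$. The search now stops at a point $x^{k+1}$ of the ball, where the slope equals $\mu$.

Apply the lemma again at $x^{k+1}$, with $g^+$ and a ball inside the first. Since $g^+-\nabla f(x^{k+1})$ is orthogonal to $d$, the function does not change on the search line. The search thus returns $x^{k+1}$, as close to $y$ as we wish, with $g^{k+1}=g^+$.

(C) We maintain the following property. If $x^k$ is the $i$th iterate of stage $j$ and $i\le n$, then

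$$g^k\in D(u_j),\qquad\pi_{u_j}(V_{k-1}+\mathbb Rg^k)\le\tfrac12+i\kappa^2.\tag{6.1}$$

It holds initially with $z_0=0$, $g^0=b$ and any $u_0$. If $\langle g^k,d\rangle\ge\mu$, the search returns $x^k$ and $g^k$ again, and (6.1) persists by (3.5). Otherwise there are three cases.

*Case 1: $i<n$.* Then $\pi_{u_j}(V_k)\le1-\kappa^2$. Apply Lemma 2.2 to $V_k$ and $g^k$ with $\lambda=\mu/\langle g^k,d\rangle$. Since $d\in V_k$, we get $\langle g^+,d\rangle=\mu$. Place a step close to $x^k$. The lemma and (3.5) give (6.1) for $i+1$.

*Case 2: $i\ge n$, and some $g^+\in K(u_j)$ has $\langle g^+,d\rangle=\mu$.* Place a step close to $x^k$ with this vector. The stage continues.

*Case 3: $i\ge n$, and there is no such vector.* By convexity, $\langle g,d\rangle<\mu$ on all of $K(u_j)$. In particular $\langle b,d\rangle<0$, so the ray meets the plane $\langle a,x\rangle=-3(j+1)\delta$ at a point $z_{j+1}$. We have $j+1<J$, because $(j+1)n\le k+1<Jn$. The segment $[x^k,z_{j+1}]$ avoids the balls of earlier stages, so $\nabla f\in K(u_j)$ along it.

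As $\dim V_k\le N-2$, there is a unit vector $a'$ orthogonal to $V_k$ and $a$. Put $u_{j+1}=(a+a')/\sqrt2$. Then

$$\pi_{u_{j+1}}(V_k+\mathbb Rb)=\tfrac12\le1-\kappa^2.$$

Apply Lemma 2.2 to $V_k$ and $b$ with $\lambda=\mu/\langle b,d\rangle$. Place the step at $y=z_{j+1}$, using $K(u_{j+1})$. This starts stage $j+1$, with (6.1) valid for $i=1$.

A stage ends only in Case 3, so (i) is proved.

(D) For (ii), (3.1) shows that $f$ falls by at least $m_L\epsilon/2$ per unit of distance travelled. Hence at most $4\Delta/(m_L\delta\epsilon)$ rounds are completed. It suffices to bound the length of a round whose initial point $z$ is not $(\delta,\epsilon)$-stationary.

For such $z$, some unit vector $u$ has $\langle g,u\rangle>\epsilon$ on $\partial_\delta f(z)$. All subgradients used in the round belong to this set, and each new one satisfies $\langle g,a\rangle\le\epsilon/2$, where $-a$ is the current search direction.

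In Method A we have $|p|>\epsilon$, so (2.2) applies with $\mu=1/2$. The round therefore has at most $16L^2/\epsilon^2$ iterations.

(E) For Method E, let

$$W=\{x:\langle g,x\rangle\ge\epsilon|x|/2\ \text{ for all }g\in\partial_\delta f(z)\}.$$

Initially $W\subset Q$. The inclusion persists, since $x\in W$ and $\langle a,x\rangle=1$ imply $\langle g,x-a\rangle\ge\epsilon(|x|-1)/2\ge0$. In particular $\langle a,u\rangle>0$. The method does not stop, because $g\in\mathbb Ra$ would give $\langle g,u\rangle\le\epsilon/2$.

The cone $W$ contains the circular cone with axis $u$ whose section has radius $\epsilon/(4L)$. The section of the initial $Q$ has radius at most $2L/\epsilon$. The least ellipsoid containing half of an $(N-1)$-dimensional ellipsoid has at most $\exp(-1/(2N))$ times its volume (Grötschel et al. 1988). By Lemma 2.3, each update multiplies $\operatorname{size}Q$ by at most this factor, and so there are at most $2N(N-1)\ln(8L^2/\epsilon^2)$ updates. With its last search, the round has at most $2N^2\ln(8L^2/\epsilon^2)$ iterations. ∎

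**Remark 6.2.** The theorem counts line searches, not function evaluations. Part (i) does not cover randomized methods, methods that use subgradients other than the search outputs, or methods that use coordinate vectors. The last restriction is substantive. With coordinates, recursive cutting planes solve feasibility problems in fixed dimension with linear memory and polylogarithmically many queries (Blanchard et al. 2023).
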